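# How Much Does Non-oblivious Randomized Reduction Help? Tight Excess Risk Bounds for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the excess risk of non-oblivious randomized reduction (NOR), which trains a regularized linear model in the range of a random sketch of the data. Xu et al. (2017) bounded this risk by a matrix approximation error and asked what is gained over oblivious random projection. We answer this question for Lipschitz losses, with upper and lower bounds that match for every covariance spectrum, up to constant factors in the risk and in the reduced dimension.

The known bound can be improved polynomially. With $n$ examples and $m$ reduced features, the rate on low-rank data with high-dimensional noise is $(mn)^{-1/4}$ rather than $m^{-1/2}$. However, NOR never beats the geometric mean of the oblivious rate and the rate without reduction, whichever random matrix and regularization parameter it uses. It therefore needs as many dimensions as an oblivious projection to reach the rate $n^{-1/2}$.

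We then remove this barrier by splitting the sample and changing the regularizer. The resulting method is optimal among all learners that use the same subspace. Finally, we give a classification problem on which NOR fails with Gaussian and hashing matrices but succeeds with random sampling.

## 1 Introduction

Randomized reduction replaces a learning problem in $d$ dimensions by one in $m\ll d$ dimensions. An oblivious method multiplies each example by a random matrix drawn without looking at the data. A non-oblivious method multiplies the data matrix $X\in\mathbb R^{d\times n}$ by a random $\Omega\in\mathbb R^{n\times m}$ and learns in the range of $Y=X\Omega$.

Xu et al. (2017) proved that regularized empirical risk minimization (ERM) in this range has excess risk
$$O\Big(\frac{GB}{\sqrt n}\big(R+\|X-P_YX\|_2\big)\Big).\tag{1}$$
Here the loss is $G$-Lipschitz, the examples have norm at most $R$, the target model has norm at most $B$, and $P_Y$ projects onto the range of $Y$.

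An upper bound alone does not show that one kind of reduction is better than the other. A lower bound on $\|X-P_YX\|_2$ would not settle the matter either, because the learner need not output the projection of the target.

We therefore bound the excess risk itself from both sides. Let $\mu_j$ be the eigenvalues of the second moment matrix of the data, and let $T_q$ be the sum of $\mu_j^q$ beyond an index of order $m$. Put $\eta=R/\sqrt n$ and $d_q=\sum_j\min\{1,\mu_j/\eta^2\}^q$. Table 1 summarizes the results.

**Table 1.** Worst-case rates for a given spectrum. Each entry is both an upper and a lower bound.

| Method | Excess risk divided by $GB$ | Dimension needed for risk $O(GB\eta)$ |
|---|---|---|
| Oblivious projection | $\eta+(T_1/m)^{1/2}$ | $1+d_1$ |
| NOR, best $\Omega$ and best tuning | $\eta+\big((T_2+\eta^2T_1)/m\big)^{1/4}$ | $1+d_1$ |
| Best learner in the range of $X\Omega$ | $\eta+(T_2/m)^{1/4}$ | $1+d_2$ |

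The middle row is the main result. Its mixed term $(\eta^2T_1/m)^{1/4}$ is the geometric mean of $\eta$ and the oblivious error. It appears because the good models in the subspace have large norm, and a ridge penalty weak enough to admit them also admits overfitting elsewhere.

## 2 Related Work

Later analyses of non-oblivious reduction also rest on a residual of the form $\|X-P_YX\|_2$. Lacotte, Pilanci and Pavone (2019) and Lacotte and Pilanci (2020) use it to bound recovery errors, and the latter also prove lower bounds for oblivious embeddings. For Lipschitz losses, Della Vecchia et al. (2020; 2022) show that about $d_1$ columns sampled by leverage scores preserve the rate $n^{-1/2}$, up to logarithms. Related sufficient conditions for sketched kernel methods are due to Yang, Pilanci and Wainwright (2017) and El Ahmad, Laforgue and d'Alché-Buc (2022). Epperly and Webber (2026) give sharp bounds for the matrix approximation problem itself. Our upper bound can be polynomially smaller than the bounds obtained from the residual. Our lower bound shows that $d_1$ is necessary for ridge-regularized ERM, even for long-tailed spectra where counting dimensions gives nothing.

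For oblivious projection, bounds in terms of $T_1$ are known for least squares (Slawski 2018), and Bach (2017) has related results for random features. We include the short proof for Lipschitz losses as a baseline.

Several of our ideas have precedents. Higher powers of the tail appear in the power scheme of Halko, Martinsson and Tropp (2011), at the cost of extra passes over the data. Ranade and Sahai (2026) show in a spiked model that the squared tail determines when the span of the sample first contains a useful predictor. The mismatch between projected training and test points, which drives our classification example, is known in PCA as variance inflation (Abrahamsen and Hansen 2011). Our proofs use the leave-one-out argument of Mourtada and Rosasco (2022) and the $K$-method of interpolation (Bergh and Löfström 1976).

## 3 Preliminaries

Let $(x_i,y_i)$, $i\le n$, be independent draws from $\mathcal P$, and let $X=(x_1,\dots,x_n)$. The loss $\ell(z,y)$ is non-negative, convex and $G$-Lipschitz in $z$, with $\mathrm E\,\ell(0,y)<\infty$. Write
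$$L(w)=\mathrm E\,\ell(w^\top x,y),\qquad \widehat L(w)=\frac1n\sum_i\ell(w^\top x_i,y_i),\qquad \mathrm{ER}(w)=L(w)-L(w_*).$$
Let $\Sigma=\mathrm E\,xx^\top$, $\widehat\Sigma=XX^\top/n$ and $\|w\|_M^2=w^\top Mw$. The symbols $c,c_0,C,C_0$ denote positive absolute constants.

A *spectrum* is a sequence $\mu_3\ge\dots\ge\mu_d\ge0$ with sum at most $R^2$. An *instance* for it is a pair $(\mathcal P,w_*)$ such that $\|x\|\le R$ almost surely, $\|w_*\|\le B$, and the $j$-th largest eigenvalue of $\Sigma$ is at most $\mu_j$ for $j\ge3$. The two leading eigenvalues are left free, since the bounds under study depend only on the tail. For $k\ge2$ and $q=1,2$, define
$$\eta=\frac R{\sqrt n},\qquad T_q(k)=\sum_{j>k}\mu_j^q,\qquad d_q=\sum_{j\ge3}\min\{1,\mu_j/\eta^2\}^q .$$

Our upper bounds hold for every instance and every loss as above. The lower bounds in Sections 4 and 5 use the loss $G|z-y|$, and in them $w_*$ minimizes $L$ over all of $\mathbb R^d$. All proofs are in the appendix.

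The following standard bound controls the estimation error.

**Lemma 1.** *For any feature distribution and any $\lambda>0$,*
$$\mathrm E\sup_w\Big[L(w)-\widehat L(w)-\frac\lambda2\|w\|^2\Big]\le\frac{2G^2\,\mathrm E\|x\|^2}{\lambda n}.$$

## 4 Oblivious Randomized Reduction

We first establish the baseline. Given $A\in\mathbb R^{m\times d}$ independent of the data, oblivious reduction returns $\widehat w_\lambda=A^\top\widehat u$, where $\widehat u$ minimizes $\widehat L(A^\top u)+\frac\lambda2\|u\|^2$. We need one property of Gaussian matrices.

**Lemma 2.** *Let $m=4k$ with $k\ge2$, and let $\Gamma\in\mathbb R^{p\times m}$ be standard Gaussian. Fix a subspace $W\subseteq\mathbb R^p$ of dimension at most $k+1$ and a vector $\alpha\in W$. There is $z=z(\Gamma)$ such that $e=\Gamma z-\alpha$ lies in $W^\perp$, has mean zero, and*
$$\mathrm E\|z\|^2\le\frac{2\|\alpha\|^2}m,\qquad \mathrm E\,ee^\top\preceq\frac{2\|\alpha\|^2}mP_{W^\perp}.$$

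**Proposition 1.** *Let $m=4k$ with $k\ge2$, let $A$ have independent $N(0,1/m)$ entries, and let $\lambda=G\eta/B$. Then*
$$\mathrm E\,\mathrm{ER}(\widehat w_\lambda)\le GB\big(3\eta+\sqrt{2T_1(k)/m}\big).$$
*Conversely, for every spectrum, every $m$ and every distribution of $A$, some instance has*
$$\mathrm E\inf_{\lambda>0}\mathrm{ER}(\widehat w_\lambda)\ge cGB\big(\eta+\sqrt{T_1(C_0m)/m}\big).$$

**Remark:** The guarantee of Xu et al. for NOR with a Gaussian $\Omega$ contains the same term $\sqrt{T_1/m}$, written with the eigenvalues of $\widehat\Sigma$. It improves on the bound for dual recovery with which they compare it, but it does not separate NOR from plain random projection.

## 5 Non-Oblivious Randomized Reduction

Let $V$ be the range of $X\Omega$. The NOR algorithm of Xu et al. returns
$$\widehat w_\lambda=\arg\min_{w\in V}F(w),\qquad F(w)=\widehat L(w)+\frac\lambda2\|w\|^2.\tag2$$

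### 5.1 Excess Risk Bound

Bound (1) is what one obtains by comparing $\widehat w_\lambda$ with the projection of $w_*$ onto $V$. We compare it instead with a family of models that trade norm for accuracy.

**Lemma 3.** *Let $\Omega$ be standard Gaussian, let $m=4k$ with $k\ge2$, and write $T_q=T_q(k)$. There are random vectors $v_\theta\in V$, $\theta>0$, such that*
$$\mathrm E\|v_\theta\|^2\le B^2+\min\Big\{\frac{B^2T_1}{2m\theta},\ \frac{2R^2b(\theta)}m\Big\},\tag3$$
$$\mathrm E\|v_\theta-w_*\|_{\widehat\Sigma}^2\le\frac{B^2\theta}4+\frac{B^2(T_2+\eta^2T_1)}{2m\theta},\tag4$$
$$\mathrm E\|v_\theta-w_*\|_\Sigma^2\le4\theta^2b_+(\theta)+\frac{B^2T_2}{2m\theta}\qquad\text{if }\theta\ge\eta^2.\tag5$$
*Here $b$ and $b_+$ are non-negative functions. Each is at most $B^2/(4\theta)$ and has integral at most $B^2$ over $(0,\infty)$.*

Combining (3) and (4) with Lemma 1 gives the following theorem.

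**Theorem 1.** *In the setting of Lemma 3, let $\theta=\eta^2+\sqrt{(T_2+\eta^2T_1)/m}$ and $\lambda=G\eta^2/(B\sqrt\theta)$. Then*
$$\mathrm E\,\mathrm{ER}(\widehat w_\lambda)\le4GB\bigg[\eta+\Big(\frac{T_2(k)+\eta^2T_1(k)}m\Big)^{1/4}\bigg].$$

**Remark:** The algorithm is unchanged, but it is tuned differently. The analysis behind (1) increases $\lambda$ as the subspace gets worse. Theorem 1 decreases it, so that the learner can amplify directions that the sketch captures only weakly.

### 5.2 Lower Bound

Next, we show that no choice of $\Omega$ or $\lambda$ improves Theorem 1. We allow two kinds of reduction, with $1\le m\le n$.

- **(a)** $\Omega$ has any distribution independent of the data. This includes random sampling, Gaussian matrices, Hadamard transforms and hashing. Put $k=C_0m$.
- **(b)** $V$ is spanned by $m$ examples chosen by any rule, which may inspect the data and the labels. This includes leverage score sampling and greedy selection. Put $k=\lceil C_0m\log(en/m)\rceil$.

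**Theorem 2.** *For every spectrum, every $m\le n$ and each kind of reduction, there is one instance on which all reductions of that kind satisfy*
$$\mathrm E\inf_{\lambda>0}\mathrm{ER}(\widehat w_\lambda)\ge cGB\bigg[\eta+\Big(\frac{T_2(k)+\eta^2T_1(k)}m\Big)^{1/4}\bigg].$$

**Remark:** The infimum is inside the expectation, so the bound applies even if $\lambda$ is chosen with knowledge of the true risk. The labels in the hard instance are bounded by $BR(n/m)^{1/4}$.

We can now say how much NOR gains over oblivious reduction.

**Corollary 1.** *Let $K\ge1$. Suppose that NOR, with a reduction of kind (a) and any tuning, has expected excess risk at most $KGB\eta$ on every instance of a spectrum. Then:*

1. *$m\ge d_1/(CK^4)$.*
2. *Oblivious Gaussian projection to at most $CK^2m$ dimensions has expected excess risk at most $4KGB\eta$ on every such instance.*

*Conversely, with Gaussian matrices, $m=4\lceil d_1+2\rceil$ gives expected excess risk $O(GB\eta)$ for both methods.*

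**Remark:** If we tolerate $K$ times the rate without reduction, NOR saves at most a factor $O(K^2)$ in dimension. For constant $K$ it saves only a constant factor.

### 5.3 An Optimal Learner in the Same Subspace

The mixed term comes from the ERM step (2), and a different learner avoids it. Algorithm 1 penalizes a direction less when the reduced data vary little along it. It uses three samples of size $n$, which affects only constants.

> **Algorithm 1: NOR with a square-root regularizer** ($m=4k$)
>
> 1. From the first sample, compute an orthonormal basis $\widehat U$ of the range of $X\Omega$, with $\Omega$ Gaussian. Write $\widehat x=\widehat U^\top x$.
> 2. From the second sample, compute $S=\frac1n\sum_i\widehat x_i\widehat x_i^\top$.
> 3. Form $N$ by applying $s\mapsto\min\{1,\sqrt{ks}/R\}+k/n$ to the eigenvalues of $S$.
> 4. On the third sample, find the minimizer $\widehat v$ of $\frac1n\sum_i\ell(v^\top\widehat x_i,y_i)+\frac{G\eta}{2B}v^\top Nv$.
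> 5. Output $\widehat w=\widehat U\widehat v$.

**Theorem 3.** *For $8\le m=4k\le n$, Algorithm 1 satisfies*
$$\mathrm E\,\mathrm{ER}(\widehat w)\le GB\big[31\eta+2(T_2(k)/m)^{1/4}\big].$$
*Conversely, take any spectrum, any reduction of kind (a) or (b) with its value of $k$, and any learner whose output lies in $V$. On some instance its expected excess risk is at least $cGB[\eta+(T_2(k)/m)^{1/4}]$.*

**Remark:** Algorithm 1 needs no knowledge of the spectrum, and after step 1 it uses only reduced data.

## 6 Examples

**Fast decay.** If $\mu_j\asymp R^2j^{-2\tau}$ with $\tau>1/2$ and $d\gg m$, all three rates in Table 1 are of order $R(m^{-\tau}+n^{-1/2})$. Non-oblivious reduction then gains nothing in the worst-case rate.

**Low rank plus noise.** Suppose that $r$ large eigenvalues are followed by eigenvalues of order $R^2/d$, with $r\ll m\ll\min\{n,d\}$. In units of $GBR$, the three rates are
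$$m^{-1/2},\qquad (m\min\{n,d\})^{-1/4},\qquad (md)^{-1/4}+n^{-1/2}.$$
For $d\ge n$ this attains the factor $K^2$ in Corollary 1. For $d\ge n^2$, oblivious reduction and NOR need $\Omega(n)$ dimensions to reach the rate $n^{-1/2}$, while Algorithm 1 needs $O(r)$.

**Classification.** The mixed term also occurs for the hinge loss without label noise. Let $d\ge2+100n^2$ and $0<\gamma\le1/2$. Draw independently a fair sign $y$, a sign $\zeta$ with $\Pr(\zeta=1)=3/4$, and $J$ uniform on $\{3,\dots,d\}$. Set
$$x=y\big(\tfrac12\zeta e_1+\gamma e_2+\tfrac12e_J\big).$$
Each example has a strong but unreliable feature, a weak but reliable feature, and a rare feature. The model $w_*=e_2/\gamma$ has zero hinge loss. The test error of $w$ is $\Pr(yw^\top x\le0)$.

By hashing we mean that each row of $\Omega$ has one random sign in a uniformly random column. Put $m'=m\log m$ for hashing and $m'=m$ otherwise.

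**Theorem 4.** *Suppose that $m\ge C$ is a multiple of four and $m'\le cn$. Run NOR with the hinge loss on this distribution.*

1. *For Gaussian $\Omega$ and a suitable $\lambda$, the expected test error is at most $8(mn)^{-1/4}/\gamma$.*
2. *Let $\Omega$ be Gaussian or hashing, and let $\gamma\le c(m'n)^{-1/4}$. With probability at least $0.9$, the test error is at least $1/5$ for every $\lambda>0$.*
3. *For random sampling, any $\gamma$ and $\lambda\le\gamma^4/n$, the test error is at most $1/n$ with probability at least $0.9$.*

**Remark:** The critical margin for Gaussian NOR on this problem is thus of order $(mn)^{-1/4}$. Below it, random sampling still succeeds, although it has the weakest matrix approximation guarantee among the operators of Xu et al.

## 7 Conclusions

We have determined, for every spectrum, how far the excess risk bound for NOR can be improved by a better analysis and by a better learner. NOR helps on long spectral tails, but with a ridge penalty it closes at most half of the gap to unreduced learning on a logarithmic scale. A square-root regularizer attains the limit set by the subspace.

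Our general upper bounds are proved for Gaussian matrices, and our general lower bounds for the absolute loss. We leave open the exact rate of the hinge loss for each spectrum and each operator.

## Appendix

### Proof of Lemma 1

Let $\epsilon_i$ be independent fair signs. We use the contraction inequality with an offset (Meir and Zhang 2003). It says that if $|g_i(w)-g_i(w')|\le|h_i(w)-h_i(w')|$ for all $i,w,w'$, then for any function $\phi$,
$$\mathrm E\sup_w\Big[\phi(w)+\sum_i\epsilon_ig_i(w)\Big]\le\mathrm E\sup_w\Big[\phi(w)+\sum_i\epsilon_ih_i(w)\Big].$$
By symmetrization and this inequality, the quantity in the lemma is at most
$$2\,\mathrm E\sup_w\Big[\frac Gn\sum_i\epsilon_iw^\top x_i-\frac\lambda4\|w\|^2\Big]=\frac{2G^2}\lambda\,\mathrm E\Big\|\frac1n\sum_i\epsilon_ix_i\Big\|^2=\frac{2G^2\mathrm E\|x\|^2}{\lambda n}.\qquad\square$$

### Proof of Lemma 2

Let $r=\dim W$. In an orthonormal basis adapted to $W\oplus W^\perp$, the matrix $\Gamma$ splits into independent Gaussian blocks $\Gamma_1\in\mathbb R^{r\times m}$ and $\Gamma_2$. Take $z=\Gamma_1^\dagger\alpha$. Then $e=(0,\Gamma_2z)$, which given $\Gamma_1$ is centered with covariance $\|z\|^2P_{W^\perp}$. The mean of the inverse Wishart distribution gives $\mathrm E\|z\|^2=\|\alpha\|^2/(m-r-1)$, and $m-r-1\ge m/2$. $\square$

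### The Hard Instances

In the lower bounds we rescale to $G=R=1$ and $B=\sqrt2$. Put
$$\delta=\frac1{50\sqrt n},\qquad\beta=\frac1{3\sqrt n}.$$

A weighted sum $Z$ of independent fair signs has $\mathrm EZ^4\le3(\mathrm EZ^2)^2$. The Hölder and Paley–Zygmund inequalities therefore give
$$\mathrm E|Z|\ge(\mathrm EZ^2/3)^{1/2},\qquad\Pr(Z^2\ge\mathrm EZ^2/4)\ge3/16.\tag6$$
Now toss $n'\le n$ coins whose sides have probabilities $\frac12\pm\delta$. By Pinsker's inequality, their law is within total variation distance $\delta\sqrt{2n}\le1/32$ of fair coins. By (6) and symmetry,
$$\Pr\big(\text{the less likely side leads by at least }\sqrt{n'}/2\big)\ge1/16.\tag7$$

**The instance $\mathcal P_0$.** Let $x=w_*=e_1$. Let $y=1$ with probability $\frac12+\delta$, and $y=-1$ otherwise. Every $w$ with $w_1\le0$ has $\mathrm{ER}(w)\ge2\delta$.

By (7), the label $-1$ has a strict majority with probability at least $1/16$. In that event, every model with $w_1>0$ has a larger regularized objective than the zero model. Hence $\mathrm E\inf_\lambda\mathrm{ER}(\widehat w_\lambda)\ge\delta/8$ for every reduction, oblivious or not.

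This accounts for the term $\eta$. It suffices to find an instance for the largest term of each lower bound, so we now assume $\mu_{k+1}>0$.

**The instances $\mathcal P(a,M)$.** Let $\kappa\le1/4$ be a small absolute constant, fixed in the proof of Theorem 2. Put
$$\nu_j=\kappa\min\{\mu_j,\mu_{k+1}\}\quad(j\ge3),\qquad s_q=\sum_{j\ge3}\nu_j^q.$$
Then $s_q\ge\kappa^qT_q(k)$, $s_q\ge(k-1)\max_j\nu_j^q$ and $s_q\le\kappa$.

Let $a^2\le\sqrt\kappa$ and $M\ge1$. With independent fair signs $\xi_j$, draw one of two types of example, each with probability $1/2$.

- *Type 1:* $x=\xi_1e_1$. Independently, $y=\xi_1$ with probability $\frac12+\delta$, and $y=M\xi_1$ otherwise.
- *Type 2:* $x=a\xi_2e_2+\sum_{j\ge3}\sqrt{\nu_j}\,\xi_je_j$ and $y=a\xi_2$.

Take $w_*=e_1+e_2$. A type 2 example has squared norm $\tau=a^2+s_1\le2\sqrt\kappa\le1$, and $\Sigma=\frac12\mathrm{diag}(1,a^2,\nu_3,\dots,\nu_d)$. So this is an instance for the given spectrum. The triangle inequality for type 1 and (6) for type 2 give
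$$\mathrm{ER}(w)\ge\delta|w_1-1|+\frac14\Big(a^2(w_2-1)^2+\sum_{j\ge3}\nu_jw_j^2\Big)^{1/2}.\tag8$$
In particular, $\mathrm{ER}(w)\ge a/8$ if $w_2<1/2$. A direct computation also gives $\mathrm{ER}(w)\ge1/2$ if $w_1=0$.

**Lemma 4.** *Let $g_3,\dots,g_d$ be independent vectors whose entries are independent fair signs, or independent standard Gaussians. Let $U$ be a fixed subspace of dimension at most $m$. With probability at least $1-4\cdot9^me^{-c_0(k-1)}$,*
$$\sum_{j\ge3}\nu_j^q(g_j^\top u)^2\ge\frac{s_q}2\|u\|^2\qquad\text{for all }u\in U\text{ and }q=1,2.$$

*Proof.* For a unit vector $u$, the variables $(g_j^\top u)^2-1$ are independent and centered, with sub-exponential norm bounded by an absolute constant. Since $s_q\ge(k-1)\max_j\nu_j^q$, Bernstein's inequality gives
$$\Pr\Big(\Big|\sum_j\nu_j^q\big((g_j^\top u)^2-1\big)\Big|>\frac{s_q}4\Big)\le2e^{-c_0(k-1)}.$$
The unit sphere of $U$ has a $1/4$-net of size at most $9^m$. The supremum of the absolute value of a quadratic form on the sphere is at most twice its maximum on this net (Vershynin 2018, Chapter 4). A union bound finishes the proof. $\square$

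We choose the integer $C_0$ so that this failure probability is at most $1/4$ for kind (a), and at most $\frac14(en/m)^{-m}$ for kind (b).

### Proof of Proposition 1

**Upper bound.** Apply Lemma 2 with $\Gamma=\sqrt mA^\top$ and $\alpha=w_*$. Let $W$ be spanned by $w_*$ and the top $k$ eigenvectors of $\Sigma$. Then $u=\sqrt m\,z$ is independent of the sample, and
$$\mathrm E\|u\|^2\le2B^2,\qquad\mathrm E\|A^\top u-w_*\|_\Sigma^2\le2B^2T_1(k)/m.$$
Apply Lemma 1 to the features $Ax$, conditionally on $A$, and compare $\widehat u$ with $u$. Since $\mathrm E\|Ax\|^2\le R^2$,
$$\mathrm E\,\mathrm{ER}(\widehat w_\lambda)\le GB\sqrt{2T_1(k)/m}+\lambda B^2+2G^2\eta^2/\lambda.$$
Substituting $\lambda=G\eta/B$ gives the claim.

**Lower bound.** Take $\mathcal P(a,1)$ with $k=C_0m$ and $a^2=s_1/(32m)$, and rotate it uniformly at random. In the coordinates of the instance, the range of $A^\top$ lies in a uniformly random $m$-dimensional subspace. We may take this subspace to be the range of a Gaussian matrix with rows $g_j^\top$, so its elements have the form $w_j=g_j^\top u$.

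With probability at least $1/2$, we have both $\|g_2\|^2\le4m$ and the conclusion of Lemma 4 for $U=\mathbb R^m$. Then $w_2\ge1/2$ implies $\|u\|^2\ge1/(16m)$, and hence $\sum_j\nu_jw_j^2\ge a^2$. By (8), every $w$ in the subspace has $\mathrm{ER}(w)\ge a/8$. Some fixed rotation therefore gives an expectation of at least $a/16$. $\square$

### Proof of Lemma 3

Condition on $X$ and put
$$\alpha=\tfrac1nX^\top(\widehat\Sigma+\theta I)^{-1}w_*,\qquad f=\theta(\widehat\Sigma+\theta I)^{-1}w_*,\qquad\widehat b=w_*^\top\widehat\Sigma(\widehat\Sigma+\theta I)^{-2}w_*.$$
Then $X\alpha=w_*-f$, $\|X\alpha\|\le B$, $n\|\alpha\|^2=\widehat b$ and $\|f\|_{\widehat\Sigma}^2=\theta^2\widehat b$. For $s\ge0$, the function $s/(s+\theta)^2$ is at most $1/(4\theta)$, and its integral over $\theta$ is at most one. So $\widehat b$ and $b(\theta)=\mathrm E\,\widehat b$ satisfy the two stated bounds.

Let $Q$ project onto the orthogonal complement of the top $k$ eigenvectors of $\Sigma$. Apply Lemma 2 to $\Omega$, with $W$ spanned by $\alpha$ and the range of $X^\top(I-Q)$. Define
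$$v_\theta=X\Omega z=w_*-f+Xe.$$
Since $e\perp W$, we have $Xe=QXe$. Given $X$, the vector $Xe$ is therefore centered, with covariance at most $(2\widehat b/m)\,Q\widehat\Sigma Q$.

Now (3) follows from $\mathrm E\,\mathrm{tr}(Q\widehat\Sigma)\le T_1$ and $\mathrm{tr}(Q\widehat\Sigma)\le R^2$. Inequality (4) follows from $\widehat b\le B^2/(4\theta)$ and
$$\mathrm E\,\mathrm{tr}(Q\widehat\Sigma Q\widehat\Sigma)=\frac1{n^2}\sum_{i,l}\mathrm E(x_i^\top Qx_l)^2\le T_2+\eta^2T_1.$$

For (5), we have $\mathrm E\,\mathrm{tr}(Q\widehat\Sigma Q\Sigma)\le T_2$, so it remains to bound $\mathrm E\|f\|_\Sigma^2$. Let $x$ be a fresh example and let $\widehat\Sigma_+=\widehat\Sigma+xx^\top/n$. The Sherman–Morrison formula gives
$$(\widehat\Sigma+\theta I)^{-1}x=\omega\,(\widehat\Sigma_++\theta I)^{-1}x\qquad\text{for a scalar }1\le\omega\le1+\eta^2/\theta.\tag9$$
For $\theta\ge\eta^2$, the exchangeability of the $n+1$ examples yields
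$$\mathrm E(f^\top x)^2\le4\theta^2\,\mathrm E\big(w_*^\top(\widehat\Sigma_++\theta I)^{-1}x\big)^2\le4\theta^2b_+(\theta),$$
where $b_+$ is defined like $b$ with $\widehat\Sigma_+$ in place of $\widehat\Sigma$. $\square$

### Proof of Theorem 1

For the chosen $\theta$, inequalities (3) and (4) give
$$\mathrm E\|v_\theta\|^2\le\frac{3B^2\theta}{2\eta^2},\qquad\mathrm E\|v_\theta-w_*\|_{\widehat\Sigma}^2\le B^2\theta.$$
Since $v_\theta\in V$,
$$F(\widehat w_\lambda)\le\widehat L(w_*)+G\|v_\theta-w_*\|_{\widehat\Sigma}+\frac\lambda2\|v_\theta\|^2.$$
Lemma 1 is uniform over $\mathbb R^d$, so it applies although $V$ depends on the sample. Therefore
$$\mathrm E\,\mathrm{ER}(\widehat w_\lambda)\le GB\sqrt\theta+\frac{3\lambda B^2\theta}{4\eta^2}+\frac{2G^2\eta^2}\lambda\le4GB\sqrt\theta.\qquad\square$$

### Proof of Theorem 2

We use $\mathcal P(a,M)$. Let $I_1$ and $I_2$ index the training examples of the two types. Write $w'$ for $w$ with its first coordinate set to zero. For kind (a), condition on $\Omega$. We may assume $\Omega\ne0$, since otherwise the output is zero and has excess risk at least $1/2$.

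**Step 1: a large second coordinate forces a large tail.** We claim that, given the types, the following holds with probability at least $1/2$:
$$w\in V,\ w_2\ge\tfrac12\quad\Longrightarrow\quad\|w'\|^2\ge\frac{s_1}{32ma^2}\ \text{ and }\ \sum_{j\ge3}\nu_jw_j^2\ge\frac{s_2}{32ma^2}.\tag{10}$$

Let $g_j\in\{\pm1\}^{I_2}$ collect the signs $\xi_j$ of the type 2 examples. For kind (a), let $U$ be the range of $\Omega$ restricted to the coordinates in $I_2$. Every $w\in V$ has $w_2=a\,g_2^\top u$ and $w_j=\sqrt{\nu_j}\,g_j^\top u$ for some $u\in U$.

By Markov's inequality, $\|P_Ug_2\|^2\le4m$ with probability at least $3/4$. In that event, $w_2\ge1/2$ implies $\|u\|^2\ge1/(16ma^2)$. Lemma 4 then gives (10).

For kind (b), apply Lemma 4 simultaneously to the at most $(en/m)^m$ possible coordinate subspaces $U$. Each of them satisfies $\|P_Ug_2\|^2\le m$, so (10) follows again. In both cases, the event we used depends only on the types and the signs of the type 2 examples.

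**Step 2: the term $T_2$.** Take $a^4=s_2/(32m)$ and $M=1$. By (8) and (10), with probability at least $1/2$,
$$\mathrm{ER}(w)\ge\frac18\Big(\frac{s_2}{32m}\Big)^{1/4}\qquad\text{for every }w\in V.\tag{11}$$

**Step 3: an event for the mixed term.** Now take $a^4=\beta^2s_1/(32m)$ and $M=a/\beta$. We may assume $s_2\le\beta^2s_1$ and $M\ge20$. Otherwise $a$ is at most a constant times the bound given by Step 2 or by $\mathcal P_0$.

We show that, with probability at least an absolute constant, (10) holds together with the following two statements.

- **(E1)** Among the type 1 examples, those with $|y|=M$ outnumber those with $|y|=1$ by at least $\beta n$.
- **(E2)** Either $w_1=0$ for all $w\in V$, or some $p\in V$ satisfies
$$p_1=1,\qquad\|p'\|\le\frac1{10},\qquad\frac1n\sum_{i\in I_2}|p^\top x_i|\le\frac\beta2.$$

Given types with $|I_1|\ge n/2$, (E1) has probability at least $1/16$ by (7), independently of all the signs. For kind (b), (E2) always holds, with $p=e_1$ if a type 1 example is selected. Since $\Pr(|I_1|\ge n/2)\ge1/2$, this settles kind (b).

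For kind (a), fix a unit vector $u$ in the range of $\Omega$ and put $h=Xu$. The events $|I_1|\ge n/2$ and $\sum_{i\in I_1}u_i^2\ge1/2$ each have probability at least $1/2$, and both are increasing in $I_1$. By Harris's inequality, they hold together with probability at least $1/4$.

Condition on such types. By (6), $|h_1|\ge1/3$ with probability at least $3/16$. The vector $h'=\sum_{i\in I_2}u_ix_i$ satisfies
$$\mathrm E\|h'\|^2\le\tau\le2\sqrt\kappa,\qquad\mathrm E(x_i^\top h')^2\le u_i^2\tau^2+a^4+s_2\quad(i\in I_2).$$
Since $1/n=9\beta^2$, and both $a^4$ and $s_2$ are at most $\kappa\beta^2$,
$$\mathrm E\Big(\frac1n\sum_{i\in I_2}|x_i^\top h'|\Big)^2\le\frac{\tau^2}n+a^4+s_2\le38\kappa\beta^2.$$
Fix $\kappa$ small enough that Markov's inequality gives, with probability at least $3/4$,
$$\|h'\|\le\frac1{30},\qquad\frac1n\sum_{i\in I_2}|x_i^\top h'|\le\frac\beta6.$$
These bounds and the event of Step 1 hold together with probability at least $1/4$.

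Given the types, the type 2 signs, the type 1 signs and the type 1 label magnitudes are independent. So all the events hold with probability at least $\frac14\cdot\frac14\cdot\frac3{16}\cdot\frac1{16}$. Then $p=h/h_1$ satisfies (E2).

**Step 4: every $\lambda$ fails on this event.** Fix $\lambda>0$ and write $w=\widehat w_\lambda$. If $w_2<1/2$ or $w_1=0$, then $\mathrm{ER}(w)\ge a/8$. Otherwise the vector $p$ of (E2) exists, and (10) gives $D:=\|w'\|\ge M$.

We claim that $|w_1|\ge M/10$. Suppose instead that $|w_1|<M/10\le D/10$.

The type 1 part of $\widehat L$ depends only on $w_1$. By (E1), its right derivative is at most $-\beta$ on $(-\infty,M)$. The right derivative of $F$ at $w$ in the direction $p$ is non-negative, so
$$0\le-\beta+\frac\beta2+\lambda p^\top w\le-\frac\beta2+\frac{\lambda D}5.$$
Hence $\lambda D\ge5\beta/2$.

Next compare $w$ with $w_1p\in V$, which has the same first coordinate. The type 2 part of $\widehat L(w_1p)$ is at most $a+|w_1|\beta/2$, and $a=\beta M\le\beta D$. Thus $F(w)\le F(w_1p)$ gives
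$$\frac\lambda2\big(D^2-w_1^2\|p'\|^2\big)\le a+\frac{|w_1|\beta}2\le1.05\,\beta D.$$
The left side is at least $1.25(1-10^{-4})\beta D$. This contradiction proves the claim.

Since $M\ge20$, we get $|w_1-1|\ge M/20$, and (8) gives $\mathrm{ER}(w)\ge\delta M/20=3a/1000$. Finally, $a\ge c(\eta^2T_1(k)/m)^{1/4}$ and $\mathrm{ER}\ge0$ everywhere, so the bound in expectation follows. $\square$

### Proof of Corollary 1

Theorem 2 gives $T_1(C_0m)\le(K/c)^4m\eta^2$. Part 1 then follows from the inequality
$$d_q\le k+T_q(k)/\eta^{2q}.\tag{12}$$
For part 2, apply Proposition 1 with $k=\lceil\max\{C_0m,K^2m/c^4\}\rceil$ and reduced dimension $4k$.

If $k\ge d_q+2$, then $\mu_j<\eta^2$ for all $j>k$, and so
$$T_q(k)\le\eta^{2q}d_q\le\eta^{2q}k.\tag{13}$$
For $q=1$ we also have $T_2(k)\le\eta^2T_1(k)$. The converse now follows from Proposition 1 and Theorem 1. $\square$

The remaining entries in the last column of Table 1 follow in the same way from (12) and (13).

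### Proof of Theorem 3

**Lower bound.** The term $T_2$ is (11). For the term $\eta$, compare $\mathcal P_0$ with the instance obtained by negating $y$ and $w_*$. The laws of the two samples are within total variation distance $1/16$. Under one of them, the first coordinate of the output is zero or has the wrong sign with probability at least $15/32$. The excess risk is then at least $2\delta$.

**Upper bound.** Identify $V$ with its coordinates in the basis $\widehat U$. Put
$$\theta_0=\max\{\eta^2,\sqrt{T_2/m}\},\qquad\theta_1=R^2/k,\qquad v=v_{\theta_0},$$
where the vectors $v_\theta$ come from Lemma 3 applied to the first sample. Since $T_2\le R^2\mu_{k+1}\le R^4/(k-1)$ and $k\le n$, we have $\theta_0\le\theta_1$. By (5),
$$\mathrm E\|v-w_*\|_\Sigma^2\le\tfrac32B^2\theta_0,\qquad\int_{\theta_0}^\infty\mathrm E\|v_\theta-w_*\|_\Sigma^2\,\frac{d\theta}{\theta^2}\le\tfrac{17}4B^2.\tag{14}$$

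*The penalty of $v$.* For $t>0$,
$$v^\top tS(S+tI)^{-1}v=\min_{u\in V}\big(\|v-u\|_S^2+t\|u\|^2\big).$$
Take $t=k\theta^2/R^2$ and $u=v_{\max\{\theta,\theta_0\}}$, and integrate against $d\theta/\theta^2$ over $(0,\theta_1)$. On the left, an eigenvalue $s$ of $S$ contributes
$$\int_0^{\theta_1}\frac{ts}{s+t}\,\frac{d\theta}{\theta^2}=\int_0^1\frac{s\,dr}{s+r^2R^2/k}\ge\frac12\min\{1,\sqrt{ks}/R\}.$$

On the right, averaging over the second sample replaces $\|\cdot\|_S$ by $\|\cdot\|_\Sigma$. By (14), the first term contributes at most $2(\frac32+\frac{17}4)B^2=\frac{23}2B^2$ in expectation. By (3), the second contributes at most
$$B^2+\frac12\Big(\theta_0b(\theta_0)+\int_0^\infty b(\theta)\,d\theta\Big)\le\frac{13}8B^2.$$
Also, (3) gives $\frac kn\mathrm E\|v\|^2\le\frac38B^2$. Altogether,
$$\mathrm E\,v^\top Nv\le27B^2.\tag{15}$$

*The size of the features.* Let $\widehat x$ be a fresh reduced example and let $S_+=S+\widehat x\widehat x^\top/n$. By exchangeability, $\mathrm E\,\widehat x^\top(S_++tI)^{-1}\widehat x\le\min\{m,R^2/t\}$. Identity (9), applied to the reduced examples, then gives
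$$\mathrm E\,\widehat x^\top(S+tI)^{-1}\widehat x\le\min\{m,R^2/t\}+m\eta^2/t.$$
With $t_0=kR^2/n^2$,
$$N^{-1}\preceq I+\frac R{\sqrt k}(S+t_0I)^{-1/2}=I+\frac{2R}{\pi\sqrt k}\int_0^\infty\big(S+(t_0+r^2)I\big)^{-1}dr.$$
Therefore
$$\mathrm E\,\widehat x^\top N^{-1}\widehat x\le R^2+\frac{2R}{\pi\sqrt k}\Big(2R\sqrt m+\frac{\pi m\eta^2}{2\sqrt{t_0}}\Big)=\Big(5+\frac8\pi\Big)R^2\le8R^2.\tag{16}$$

Finally, condition on $\Omega$ and the first two samples. Apply Lemma 1 to the features $N^{-1/2}\widehat x$ with $\lambda=G\eta/B$, and compare $\widehat v$ with $v$. By (14)–(16),
$$\mathrm E\,\mathrm{ER}(\widehat w)\le GB\big(\sqrt{3\theta_0/2}+13.5\eta+16\eta\big)\le GB\big[31\eta+2(T_2/m)^{1/4}\big].\qquad\square$$

### Proof of Theorem 4

**Part 1.** The block of $\Sigma$ on the last $d-2$ coordinates is $I/(4(d-2))$. By interlacing, we may take $R=1$ and $\mu_j=1/(4(d-2))$. Then $T_2+\eta^2T_1\le1/n$. Apply Theorem 1 with $B=1/\gamma$, and note that the hinge risk bounds the test error.

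For the other two parts, we work on the event that the indices $J_i$ are distinct and $\frac1n\sum_i\zeta_i\ge2/5$. It has probability at least $0.99$, since $n$ is large.

Let $\widetilde X=X\,\mathrm{diag}(y)$ and $\Gamma=\mathrm{diag}(y)\,\Omega$. Let $U$ be the range of $\Gamma$, so that $V=\widetilde XU$. For $u\in U$, put
$$s=\tfrac14\zeta^\top u,\qquad t=\gamma^2\mathbf 1^\top u,\qquad\sigma=\|u\|_1/n.$$
The model $\widetilde Xu$ has margin $\zeta_is+t+u_i/4$ on training example $i$. On a test example with a new index $J$, its margin is $\zeta s+t$.

**Part 2.** For Gaussian and hashing matrices, $\Gamma$ has the law of $\Omega$ and is independent of the data. We first show that, with probability at least $0.95$,
$$\|P_U\zeta\|\ge4,\qquad|\mathbf 1^\top u|\le20\sqrt{m'/n}\,\|u\|_1\quad\text{for all }u\in U.\tag{17}$$

In the Gaussian case, symmetrization and contraction give
$$\mathrm E\sup_{\|z\|\le1}\big(n\sqrt{2/\pi}\,\|z\|-\|\Gamma z\|_1\big)\le2\sqrt{mn}.$$
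Also $\mathrm E\|\Gamma^\top\mathbf 1\|^2=mn$. Since $m\le cn$, Markov's inequality shows that, with probability at least $0.98$, $\|\Gamma z\|_1\ge n\|z\|/2$ for all $z$ and $\|\Gamma^\top\mathbf 1\|\le10\sqrt{mn}$. This gives the second bound in (17).

For hashing, the Chernoff and Hoeffding inequalities show that, with probability at least $0.98$, every column of $\Gamma$ has $n_l\ge n/(2m)$ nonzero entries and a sum of absolute value at most $\sqrt{2n_l\log(200m)}$. The columns have disjoint supports, so the second bound follows again.

In both cases $\|P_U\zeta\|^2$ has mean $m$ and variance at most $2m$. For hashing, this holds conditionally on nonempty supports. Chebyshev's inequality gives the first bound.

For small $c$, (17) implies
$$|t|\le\sigma/100,\qquad|\mathbf 1^\top u|/n\le\sigma/100\qquad\text{for all }u\in U.$$
The training hinge loss is $1-g(u)$, where
$$g(u)=\frac1n\sum_i\min\{1,\ \zeta_is+t+u_i/4\}.$$

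Suppose that $\widehat w_\lambda=\widetilde Xu$ has $t>|s|$. Then $\sigma>0$, and the $i$-th margin is at most $\sigma/50+u_i/4$. Averaging gives $g(u)\le0.03\,\sigma$. The negative parts of the $u_i$ have average at least $0.495\,\sigma$, so we also have $g(u)\le1-\sigma/10$. Comparison with the zero model gives $g(u)\ge0$, and hence $\sigma\le10$.

Now let $u^\circ=4P_U\zeta/\|P_U\zeta\|^2$. It has $s=1$ and $\|u^\circ\|\le1$. For large $n$,
$$g(u^\circ)\ge\frac25-\frac1{\sqrt n}\ge\frac13,\qquad\|\widetilde Xu^\circ\|^2\le4+\frac n4+\frac14\le n.$$
By concavity of $g$, the vector $(\sigma/10)u^\circ$ has $g\ge\sigma/30>g(u)$. Its model has norm at most $\sigma\sqrt n/10$, whereas $\|\widetilde Xu\|\ge\|u\|/2\ge\sigma\sqrt n/2$. It thus has both a smaller loss and a smaller norm than $\widehat w_\lambda$, a contradiction.

So $t\le|s|$ for every $\lambda$. For at least one value of $\zeta$, all test examples with a new index are then misclassified. The test error is at least $\frac14\big(1-\frac n{d-2}\big)\ge\frac15$.

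**Part 3.** With probability at least $0.99$, both values of $\zeta$ occur among the sampled examples and among the unsampled ones. Take sampled examples $i$ and $l$ with $\zeta_i=-\zeta_l$. The model $(y_ix_i+y_lx_l)/(2\gamma^2)$ lies in $V$, has zero training loss, and has norm at most $\gamma^{-2}$.

Hence $F(\widehat w_\lambda)\le1/(2n)$, and every training margin of $\widehat w_\lambda$ is positive. The coefficient vector $u$ vanishes on the unsampled examples, so $t>|s|$. Only test examples with a previously seen index can be misclassified, and these have probability at most $n/(d-2)\le1/n$. $\square$
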